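# Instance Optimality of Locally Adaptive Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that kernel regression with a locally chosen bandwidth is nearly optimal for every individual regression function and every input distribution. Its error is comparable to that of an oracle which is told the distribution and the function itself, up to a deformation of the inputs that changes distances by a small fixed fraction. At a point, this holds in metric spaces of any dimension and costs a logarithmic factor in sample size. For integrated error in doubling dimension $d$, the best possible ratio to the oracle is $2^{\Theta(\min\{d,\sqrt{\log n}\})}$, up to factors polynomial in $d$, $\log n$ and the number of scales in the problem.

## 1 Introduction

A regression procedure is called adaptive if it does as well as one that is told certain parameters of the problem. Each adaptivity theorem comes with a list of such parameters, and leaves open whether the list is complete.

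For regression on a metric space, Kpotufe and Garg [1], building on [2], treated two parameters: the Hölder exponent $\alpha$ of the regression function $f$ at the query $x$, and the local dimension $d_x$ of the input distribution. Their kernel procedure attains the rate $\tilde O(n^{-2\alpha/(2\alpha+d_x)})$ without knowing either. This rate is optimal for the worst function with those parameters. A particular function has much more structure, such as edges, spikes or repeated patterns, and a better procedure might exploit it.

We prove that there is almost nothing left to exploit, unless the structure disappears when distances are slightly altered. Consider an oracle which knows the input distribution, and knows that the regression function is $f\circ\varphi$. It is given $f$ exactly. All it lacks is the map $\varphi$, a perturbation of the identity that changes distances by at most a fraction $\eta$, say one percent. For *every* continuous $f$ and *every* input distribution, we show that a kernel procedure which is told nothing nearly matches this oracle. As a consequence, one procedure is nearly minimax over all function classes that are stable under such maps.

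At a point, the constants in this comparison do not depend on the space. For integrated error they are exponential in its doubling dimension $d$. A second procedure reduces the exponential factor to $2^{O(\sqrt{\log n})}$, and we show that no procedure improves on the smaller of these two exponents by more than a constant factor.

Earlier guarantees for individual functions are mostly of two kinds. Ideal spatial adaptation [3, 4, 5] and adaptive tree approximation [6] compare a procedure with the best member of a given family of estimators. Instance-dependent analyses of nearest neighbors [7, 8] describe the error of a given rule. Lower bounds against all procedures are then proved over smoothness classes, as they are in recent work on local adaptivity [9, 10]. Closer to our aim, Cai and Low [11] obtain optimality at each function under a convexity constraint. Our oracle is modeled on those of Orlitsky and Suresh [12] and Valiant and Valiant [13], which know a discrete distribution up to a permutation. We know of no earlier result of this type for unrestricted regression functions.

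Our kernel procedure is the interval form [5] of Lepski's method [14], as in [1]. The new work lies in the lower bounds. We cannot add bumps to $f$, since we may only move its argument, and the input distribution may be singular. The main tool is an inequality, free of any dimension, which says that if $f$ varies on a set then some translation changes $f$ on that set by a comparable amount. It rests on the identity $x+y=y+x$, much as the selection rule of [15] rests on the commutativity of convolution.

Section 2 defines the oracle and Section 3 the procedures. The results are stated and discussed in Section 4, and proved in Section 5.

## 2 Setup and Notation

### 2.1 Distribution and sample

The input lies in a complete separable metric space $(\mathcal X,\rho)$, scaled to have diameter at most $1$. Its distribution $\mu$ is an arbitrary Borel probability measure. Closed and open balls of $\mathcal X$ are written $B(x,h)$ and $B^\circ(x,h)$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. We observe $n\ge3$ independent pairs
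$$Y_i=f(X_i)+\xi_i,\qquad X_i\sim\mu,\qquad \xi_i\sim N(0,1)\text{ independent of }X_i .$$

We regard $\mathcal X$ as a subset of a Banach space $(E,\|\cdot\|)$, and $f$ as a continuous function $E\to[0,1]$. No modulus of continuity is assumed. Every metric space embeds isometrically in a Banach space, and every continuous $f:\mathcal X\to[0,1]$ then extends by Tietze's theorem. Our guarantees hold for every embedding and every extension, and the procedures use neither. The letter $C$ denotes universal constants.

**Dimension and depth.** Two further quantities appear only in the results on integrated error. The space has *doubling dimension* at most $d\ge1$ if each ball is covered by $2^d$ balls of half its radius. In that case, for $r\le R$, a ball of radius $R$ contains at most $(4R/r)^d$ points at mutual distance greater than $r$.

The problem has *depth* at most $J$, an integer $J\geq1$, if
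$$\int_{B(x,2^{-J})}(f-f(x))^2\,d\mu<1/n\qquad\text{for all }x\in\mathcal X. \tag{1}$$
When $d$ is finite, $\mathcal X$ is compact and some $J$ always works. One can take $J=O(\log n)$ if $f$ is Hölder with some exponent. The same is true for all $f$ if $\sup_x\mu(B(x,r))=O(r^a)$ for some $a>0$.

### 2.2 The oracle

Fix $0<\eta\le1/2$.

**Definition 1.** *An **$\eta$-warp** is a map $\varphi(w)=w+u(w)$, where $u:E\to E$ is bounded and $\eta$-Lipschitz. The **oracle risks** for sample size $m$ are*
$$M_m(f)=\inf_{\hat g}\sup_{\varphi}\mathbb E\|\hat g-f\circ\varphi\|_\mu^2,\qquad M_m(f,x,r)=\inf_{\hat g}\ \sup_{\varphi:\ \sup\|u\|\le r}\mathbb E|\hat g(x)-f(\varphi(x))|^2 .$$
*Here $\varphi$ ranges over $\eta$-warps. The estimator $\hat g$ receives $m$ observations with regression function $f\circ\varphi$, and may depend on $\mathcal X,\mu,\eta$ and $f$.*

A warp is a homeomorphism of $E$ that multiplies every distance by a factor in $[1-\eta,1+\eta]$.

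### 2.3 The local rate

For $0<p\le1$, let $\mu_{x,p}$ be the part of $\mu$ of mass $p$ nearest to $x$. That is, take the least $h$ with $\mu(B(x,h))\ge p$. Keep all of $\mu$ on $B^\circ(x,h)$, and keep the fraction $\gamma\in[0,1]$ of $\mu$ on the sphere of radius $h$ that brings the mass to $p$.

The function $e_x(p)=\int(f-f(x))^2d\mu_{x,p}$ is continuous, nondecreasing and at most $p$. Define
$$p_m(x)=\max\{p\le1:e_x(p)\le1/m\},\qquad R_m(x)=\frac1{m\,p_m(x)},$$
and let $h_m(x)$ be the radius corresponding to $p_m(x)$. If $p=p_m(x)<1$, then $e_x(p)=1/m$, so
$$R_m(x)=\frac1p\int(f-f(x))^2\,d\mu_{x,p}. \tag{2}$$
Thus $h_m(x)$ is the bandwidth at which the variation of $f$ equals the variance of a local average.

Let $\omega=\sup_{B(x,h)}|f-f(x)|$. The mass $p=\min\{\mu(B(x,h)),1/(m\omega^2)\}$ satisfies $e_x(p)\le1/m$. Hence, for every $h$,
$$R_m(x)\le\max\Big\{\omega^2,\ \frac1{m\,\mu(B(x,h))}\Big\}.$$
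When $\omega\le\lambda h^\alpha$ and $\mu(B(x,h))\gtrsim h^{d_x}$, optimizing $h$ gives the rate $\lambda^{2d_x/(2\alpha+d_x)}m^{-2\alpha/(2\alpha+d_x)}$ of [1].

## 3 Procedures

### 3.1 Bandwidth selection at $x$

We use a box kernel, indexed by the number of sample points it covers. Order the sample by distance to $x$, breaking ties with independent uniform marks $U_i\in[0,1]$. Let $f_k(x)$ be the average of the first $k$ labels, and set
$$\sigma_k=4\sqrt{(\ln n)/k},\qquad I_k=[f_k(x)-\sigma_k,\ f_k(x)+\sigma_k],\qquad \hat k=\max\{k:I_1\cap\dots\cap I_k\ne\emptyset\}.$$
The estimate $\hat f(x)$ is $f_{\hat k}(x)$ clipped to $[0,1]$. It requires no bound on dimension or covering numbers.

### 3.2 A procedure for high dimension

The second procedure is given $(\mathcal X,\rho)$ and $J$, but not $\mu$, $f$ or $\eta$. It uses the random partitions of [16] at all scales at once, as in [17].

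List a $2^{-J-2}$-cover $z_1,\dots,z_N$ of $\mathcal X$, with $N\le2^{d(J+2)}$, in uniformly random order. Independently draw $\beta$ uniformly from $[1/4,1/2]$. For $1\le j\le J$ put
$$r_j=\beta2^{-j},\qquad\delta_j=2^{-j}/L,\qquad L=32(1+\ln N).$$
The $j$-th *center* of $x$ is the first $z_i$ within $r_j$ of $x$. Call $x$ *safe* if, for each $j$, the first $z_i$ within $r_j+\delta_j$ of $x$ is in fact within $r_j-\delta_j$.

Run $T=\lceil\log_2n\rceil$ independent rounds of this construction. Let $V_t$ be the set of points that are safe for the first time in round $t$. For $0\le j\le J$, split $V_t$ into nonempty *cells of level $j$* according to the first $j$ centers in round $t$. The *children* of a cell are the cells of the next level that it contains.

A *list* $g$ of length $k\ge0$ is a sequence of $k$ cells, each with a value in $\{0,1/n,\dots,1\}$. It maps $x$ to the value of the first listed cell containing $x$, or to $0$ if there is none. There are at most $\Gamma=(n+1)T(J+1)N^J$ pairs of a cell and a value. The estimate $\tilde f$ is a list minimizing
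$$\sum_i(Y_i-g(X_i))^2+4\,\mathrm{pen}(g),\qquad\mathrm{pen}(g)=(k+1)\ln(2\Gamma).$$

## 4 Discussion of Results

Write $n_*=\lceil n/\ln n\rceil$. The first theorem makes no assumption on dimension.

**Theorem 1 (Error at a point).** *For every $\mathcal X,\mu,f$, every $x\in\mathcal X$ and every $m\ge1$,*
$$\mathbb E|\hat f(x)-f(x)|^2\le600\,R_{n_*}(x)\qquad\text{and}\qquad R_m(x)\le\frac C{\eta^2}\,M_m\big(f,x,2h_m(x)\big)+\frac1m .$$

So $\hat f$ does as well, up to a constant and a parametric term, as the oracle does with $n/\ln n$ observations. This holds even if the oracle is promised that no point moves by more than twice the bandwidth. A logarithmic loss is necessary, since it is already needed to adapt between two Hölder classes on the line [14, 18]. Unlike the bound of [1], ours is stated in expectation at each $x$.

**Theorem 2 (Integrated error).** *Suppose the doubling dimension is at most $d$ and the depth is at most $J$. For every $m\le n$,*
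$$\int R_m\,d\mu\le CJ\,(192/\eta)^d\,M_m(f)+1/m .$$
*Consequently,*
$$\mathbb E\|\hat f-f\|_\mu^2\le CJ\,(192/\eta)^d\,\big(M_{n_*}(f)+1/n_*\big).$$

Since $p_{n_*}\ge p_n$, we have $R_{n_*}\le R_n\ln n$. In both theorems the oracle may therefore be given all $n$ observations, at the cost of a factor $\ln n$. If $E=\mathbb R^D$ and $\mu$ has a density, then Theorem 2 and Theorem 3(a) below hold for all Borel $f:E\to[0,1]$; see the remark after Lemma 1.

For a class $\mathcal F$, let $\mathcal F^\eta$ be the set of all $f\circ\varphi$ with $f\in\mathcal F$ and $\varphi$ an $\eta$-warp. The oracle risk of any $f\in\mathcal F$ is at most the minimax risk over $\mathcal F^\eta$. This gives the following.

**Corollary 1.** *For every class $\mathcal F$ of continuous functions $E\to[0,1]$, every $\mu$ and every $x$,*
$$\sup_{f\in\mathcal F}\mathbb E|\hat f(x)-f(x)|^2\le\frac C{\eta^2}\Big(\inf_{\hat g}\sup_{g\in\mathcal F^\eta}\mathbb E|\hat g(x)-g(x)|^2+\frac1{n_*}\Big),$$
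*where $\hat g$ knows $\mu$ and $\mathcal F$ and has $n_*$ observations. Under the assumptions of Theorem 2 for all $f\in\mathcal F$, the same holds for integrated error, with the factor $CJ(192/\eta)^d$.*

For example, let $\mathcal F$ be defined by a bound on a seminorm that warps increase by at most a factor $A\ge1$. Hölder seminorms of order at most one have this property. On $\mathbb R^D$, so do Sobolev seminorms of order at most one and total variation. Then $\mathcal F^\eta\subset A\mathcal F$. The minimax risk over $A\mathcal F$ is at most $A^2$ times that over $\mathcal F$, as one sees by dividing the labels by $A$ and adding noise. Hence $\hat f$ is nearly minimax over $\mathcal F$ itself, and we did not need to find the minimax rate to prove it.

Conversely, Theorem 1 bounds $M_n(f)$ by $600$ times the supremum of $\int R_{n_*}d\mu$ over the warps of $f$. The local rate thus controls the oracle risk from both sides.

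**The role of dimension.** For $\hat f$, an exponential dependence on $d$ is real. Take $\mathcal X=\{0,e_1/2,\dots,e_{2n}/2\}\subset\ell_1$, so $2^d\le2n+1$. Put mass $1/2$ at $0$, spread the rest uniformly, and let $f(w)=(1-8\|w\|)_+$. Each $f\circ\varphi$ is nonzero at no more than one point of $\mathcal X$, so $M_n(f)\le C/n$. But at every unsampled point the nearest $n/4$ observations lie at $0$ with high probability, and $\hat f$ is then close to $1$ rather than $0$.

The next theorem determines what other procedures can do.

**Theorem 3 (The best ratio to the oracle).**

*(a) If the doubling dimension is at most $d$ and the depth is at most $J$, then*
$$\mathbb E\|\tilde f-f\|_\mu^2\le C(dJ\ln n)^5\,(20/\eta)^{2\lceil\sqrt{\ln n}\rceil}\,\big(M_n(f)+1/n\big).$$

*(b) Let $\eta\le1/64$, and let $k$ be an integer with $1\le k\le\sqrt{\log_2n}$. There are a space $\mathcal X\subset E$ of doubling dimension at most $k$ and a distribution $\mu$ with the following property. For every procedure $\bar f$, even one that knows $\mathcal X$ and $\mu$, some $f$ of depth at most $\log_2n+3$ satisfies*
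$$\mathbb E\|\bar f-f\|_\mu^2\ge\frac{2^k}{C\ln n}\,\big(M_n(f)+1/n\big).$$

For fixed $\eta\le1/64$ and $J\ge\log_2n+3$, Theorems 2 and 3 give the ratio $2^{\Theta(\min\{d,\sqrt{\log n}\})}$ announced in the abstract, in the worst case over spaces of dimension $d$. In particular, the ratio is $n^{o(1)}$ whenever $d$ and $J$ are $n^{o(1)}$. We have not determined the best polynomial factors.

**The oracle cannot be promised smoother warps.** Let $\mu$ be uniform on $[0,1]\subset\mathbb R$, and restrict $u$ to a fixed ball of $C^s$ with $s>1$. For a $1$-Lipschitz $f$, the functions $f\circ\varphi$ then have sup-norm entropy $O(\epsilon^{-1/s})$. Least squares over a net has risk $O(n^{-2s/(2s+1)})$, uniformly in $f$. Yet every procedure has risk $\Omega(n^{-2/3})$ at some $1$-Lipschitz $f$ [19], a polynomial gap. Higher-order methods can of course beat $\hat f$ at a smooth $f$. Our theorems say that any substantial gain is lost on some warp of $f$.

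## 5 Analysis

We begin with the risk bound in Theorem 1. The rest of the section relates $R_m$, and the error of $\tilde f$, to the oracle.

Fix $x$ and let $p=p_{n_*}(x)$, with radius $h$ and fraction $\gamma$ as in Section 2.3. Call $X_i$ *near* if $\rho(x,X_i)<h$, or if $\rho(x,X_i)=h$ and $U_i\le\gamma$. The number $\kappa$ of near points is binomial$(n,p)$, and they come first in the ordering.

Let $S$ be the sum of $(f(X_i)-f(x))^2$ over near points. It is a sum of $n$ independent $[0,1]$-valued terms, and $\mathbb ES\le n/n_*\le\ln n$. Hence $\mathbb Ee^S\le n^{e-1}$ and $\mathbb P(S>3\ln n)\le1/n$. Also, with probability at least $1-2/n$, the average of the first $k$ noise terms is at most $2\sqrt{(\ln n)/k}$ in absolute value for all $k$.

When both bounds hold, Cauchy–Schwarz gives, for every $k\le\kappa$,
$$|f_k(x)-f(x)|\le\sqrt{S/k}+2\sqrt{(\ln n)/k}\le\sigma_k .$$
If $\kappa\ge1$, it follows that $\hat k\ge\kappa$ and that $I_{\hat k}$ meets $I_\kappa$, so the error is at most $3\sigma_\kappa$. The squared error is thus at most $288(\ln n)/(\kappa+1)$, which is also true when $\kappa=0$. Since $\mathbb E[1/(\kappa+1)]\le1/(np)$,
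$$\mathbb E|\hat f(x)-f(x)|^2\le\frac{288\ln n}{np}+\frac3n\le600\,R_{n_*}(x).$$

### 5.1 Supporting Lemmas

We use Le Cam's two-point bound in the following form. If $m\|g-g'\|_\mu^2\le1$, then for any seminorm $|\cdot|$ and any estimator based on $m$ observations,
$$\tfrac12\big(\mathbb E_g|\hat g-g|^2+\mathbb E_{g'}|\hat g-g'|^2\big)\ge\tfrac18|g-g'|^2. \tag{3}$$
Indeed, the Kullback–Leibler divergence between the two laws is at most $1/2$, so their common part has mass at least $1/2$ by Pinsker's inequality. The two losses always sum to at least $|g-g'|^2/2$.

Warps are built by gluing translations. Let $S_1,\dots,S_k$ be nonempty sets at mutual distance at least $\delta$, and let $\|v_i\|\le\eta\delta/4$. Put
$$u=\sum_i\theta_iv_i,\qquad\theta_i(w)=\big(1-2\,\mathrm{dist}(w,S_i)/\delta\big)_+ . \tag{4}$$
Then $u=v_i$ on $S_i$, and $u$ is $(\eta/2)$-Lipschitz. To see this, note that each summand is $(\eta/2)$-Lipschitz and the open sets $O_i=\{\theta_i>0\}$ are disjoint. A segment joining two of these sets must pass through a point where every summand vanishes.

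**Lemma 1.** *Let $\varphi$ be an $(\eta/2)$-warp. Let $S_1,\dots,S_k\subset\mathcal X$ be Borel sets at mutual distance at least $\delta$, and let $\|v_i\|\le\eta\delta/4$. Then*
$$\sum_i\min\Big\{\frac1m,\ \int_{S_i}|f(\varphi(x)+v_i)-f(\varphi(x))|^2d\mu(x)\Big\}\le8M_m(f).$$

*Proof.* Call the $i$-th summand $b_i$. The function $a_i(t)=\|f\circ(\varphi+t\theta_iv_i)-f\circ\varphi\|_\mu^2$ is continuous by dominated convergence, with $a_i(0)=0$ and $a_i(1)\ge b_i$. Choose $t_i\in[0,1]$ with $a_i(t_i)=b_i$.

We now follow Assouad's argument. For $\tau\in\{0,1\}^k$, the map $\varphi_\tau=\varphi+\sum_i\tau_it_i\theta_iv_i$ is an $\eta$-warp. Flipping $\tau_i$ changes $f\circ\varphi_\tau$ only on $O_i$, and by exactly $b_i\le1/m$ in squared norm. By (3), the error of any estimator on $O_i$, averaged over uniform $\tau$, is at least $b_i/8$. Sum over $i$. $\square$

*Remark.* In the proofs of Theorems 2 and 3(a), continuity of $f$ is used only to make $a_i$ continuous. Suppose instead that $E=\mathbb R^D$, $\mu$ has a density and $f$ is Borel. By Lusin's theorem, $f$ agrees with a continuous $[0,1]$-valued function off a set of arbitrarily small Lebesgue measure. Warps have $2$-Lipschitz inverses, so the preimages of that set have uniformly small $\mu$-mass. Thus $a_i$ is a uniform limit of continuous functions.

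Next we show that suitable translations exist. A *group* $G$ is a finite family of disjoint Borel subsets of $\mathcal X$, called its *pieces*. Define
$$\Phi_G(g)=\sum_{S\in G}\min\Big\{\frac1m,\int_Sg^2d\mu\Big\},\qquad W(G)=\min_{c\in[0,1]}\Phi_G(f-c).$$
The quantity $W(G)$ is the cost of fitting one constant to the group, when any piece can be excused at price $1/m$. Note that $\sqrt{\Phi_G}$ is subadditive and is monotone in $|g|$.

**Lemma 2 (Translation inequality).** *If the pieces of $G$ lie in a ball $B(z,H)$, then*
$$W(G)\le220\sup_{\|v\|\le H}\Phi_G\big(f(\cdot+v)-f\big).$$

*Proof.* Discard pieces of mass zero. Let $A$ be any number larger than the supremum, and put $k=mA$. If $|G|\le20k$, then $W(G)\le|G|/m\le20A$. So assume $|G|>20k$.

For $x,y$ in the union of the pieces, set $\Delta(x,y)=|f(x+y-z)-f(x)|$. The point $x+y-z$ is symmetric in $x$ and $y$, so
$$|f(x)-f(y)|\le\Delta(x,y)+\Delta(y,x). \tag{5}$$
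Moreover, $\Phi_G(\Delta(\cdot,y))\le A$ for each $y$.

*Reweighting.* Let $Z(q)=\sum_{S\in G}\min\{\mu(S),q\}$. The ratio $Z(q)/q$ is continuous, equals $|G|$ for small $q$, and tends to $0$ as $q\to\infty$. Choose $q$ with $Z=Z(q)=20kq$. Let $\pi$ be the probability measure with $\mu$-density $\min\{1,q/\mu(S)\}/Z$ on each piece $S$. Then $\pi(S)\le1/(20k)$ and $\pi\le\mu/Z$. Put $\tau^2=20A/Z=1/(mq)$. The constant function $\tau$ satisfies $\Phi_G(\tau)=Z/(mq)=20A$.

Fix $x$. At most $k$ pieces have $\int_S\Delta(y,x)^2d\mu(y)\ge1/m$, and their total $\pi$-mass is at most $1/20$. The integral over all other pieces is at most $A$. By Markov's inequality,
$$\pi\{y:\Delta(y,x)>\tau\}\le\frac1{20}+\frac A{Z\tau^2}=\frac1{10}\qquad\text{for every }x. \tag{6}$$

*Choosing the constant.* By (5), (6) and Fubini's theorem, $|f(x)-f(y)|>2\tau$ with $\pi\otimes\pi$-probability at most $1/5$. Hence some value $c$ of $f$ has $\pi\{|f-c|>2\tau\}\le1/5$. For every $x$, the set
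$$F_x=\{y:|f(y)-c|\le2\tau,\ \Delta(y,x)\le\tau\}$$
then has $\pi$-mass at least $0.7$. For $y\in F_x$, (5) gives $\Delta(x,y)\ge g(x)$, where $g=(|f-c|-3\tau)_+$.

*Averaging.* For a piece $S$, let $b=\int_Sg^2d\mu$ and $b(y)=\int_Sg(x)^2\mathbf 1\{y\in F_x\}\,d\mu(x)$. Then $0\le b(y)\le b$ and $\int b(y)\,d\pi(y)\ge0.7\,b$. If $b>0$, concavity gives $\min\{1/m,b(y)\}\ge(b(y)/b)\min\{1/m,b\}$. Integrating in $y$ and summing over pieces,
$$A\ge\int\Phi_G(\Delta(\cdot,y))\,d\pi(y)\ge0.7\,\Phi_G(g).$$
Finally $|f-c|\le g+3\tau$, so $W(G)\le(\sqrt{A/0.7}+3\sqrt{20A})^2\le220A$. $\square$

The two lemmas combine into the bound used in both integrated results. One translation per group brings it to a position where $f$ is sensitive. Much smaller translations then move its pieces independently.

**Lemma 3 (Oracle lower bound).** *Consider finitely many groups, each lying in a ball of radius $H$. Suppose that any two pieces are at distance at least $\delta$, and that pieces of different groups are at distance at least $4H/\eta$. Then*
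$$\sum_GW(G)\le2000\,\Big\lceil\frac{4H}{\eta\delta}\Big\rceil^2M_m(f).$$

*Proof.* Let $s=\lceil4H/(\eta\delta)\rceil$. For each $G$, Lemma 2 gives a vector $v$ with $\|v\|\le H$ and $\Phi_G(f(\cdot+v)-f)\ge W(G)/250$. Divide this translation into $s$ equal steps $v_G=v/s$. By subadditivity of $\sqrt{\Phi_G}$, some $w_G\in\{0,v_G,\dots,(s-1)v_G\}$ satisfies
$$\Phi_G\big(f(\cdot+w_G+v_G)-f(\cdot+w_G)\big)\ge\frac{W(G)}{250s^2}.$$
Since $\|w_G\|\le H$, we can apply (4) to the unions of the groups, with separation $4H/\eta$. This gives an $(\eta/2)$-warp $\varphi$ equal to $x\mapsto x+w_G$ on each $G$. Since $\|v_G\|\le\eta\delta/4$, Lemma 1 applies to $\varphi$ and all the pieces, with the vector $v_G$ on each piece of $G$. $\square$

### 5.2 Optimality of the kernel estimate

*Proof of Theorem 1, second inequality.* If $p=p_m(x)$ equals $1$, then $R_m(x)=1/m$. Otherwise write $h=h_m(x)$ and $R=R_m(x)$. By (2), some $y\in B(x,h)$ has $|f(y)-f(x)|\ge\sqrt R$.

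Let $s=\lceil8/\eta\rceil$ and $\epsilon=\sqrt R/s$. Call $(a,v)\in E^2$ *steep* if $|f(a+v)-f(a)|\ge\epsilon$. Cutting the segment from $x$ to $y$ into $s$ equal parts gives a steep pair with $\|a_0-x\|\le h$ and $\|v_0\|\le h/s$.

We need a steep pair with no much shorter one nearby, and find it by the point-selection argument familiar from blow-up analysis (e.g. [20]). Given $(a_i,v_i)$, look for a steep pair with
$$\|v_{i+1}\|\le\|v_i\|/2,\qquad\|a_{i+1}-a_i\|\le2\|v_i\|/\eta .$$
If the search never failed, $a_i$ would converge and $v_i$ would tend to $0$, contradicting the continuity of $f$ at the limit. Let $(a,v)$ be the last pair, and put $\ell=\|v\|>0$. Then $\|a-a_0\|\le4h/(s\eta)\le h/2$. Define
$$\varphi_0(w)=w+a-x,\qquad\varphi_1(w)=\varphi_0(w)+\big(1-\eta\|w-x\|/\ell\big)_+v .$$
Both are $\eta$-warps that move points by at most $2h$. The functions $g_i=f\circ\varphi_i$ differ by at least $\epsilon$ at $x$.

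On $\mathcal X$ they agree outside $B^\circ(x,\ell/\eta)$. This ball lies in $B^\circ(x,h)$, so it has mass at most $p$. For $w$ in it, the segment from $\varphi_0(w)$ to $\varphi_1(w)$ has length at most $\ell$ and lies within $2\ell/\eta$ of $a$. Neither half of the segment is steep, so $|g_1(w)-g_0(w)|<2\epsilon$. Therefore
$$m\|g_1-g_0\|_\mu^2\le4mp\epsilon^2=4/s^2\le1 .$$
By (3), $M_m(f,x,2h)\ge\epsilon^2/8=R/(8s^2)$. $\square$

*Proof of Theorem 2.* Points with $p_m(x)=1$ contribute at most $1/m$ to the integral. At any other point $e_x(p_m(x))=1/m\ge1/n$, so (1) forces $h_m(x)>2^{-J}$. It thus suffices to bound the integral over
$$A=\{x:p_m(x)<1,\ h/2<h_m(x)\le h\}$$
for each of the $J$ values $h=1,1/2,\dots,2^{1-J}$.

Take a maximal set $\mathcal Z\subset\mathcal X$ of points at mutual distance greater than $h/4$. Partition $\mathcal X$ into Borel sets $Q_z\subset B(z,h/4)$, $z\in\mathcal Z$, and put $S_z=B(z,2h)$. For $x\in A\cap Q_z$ we have $Q_z\subset B^\circ(x,h_m(x))$, so $\mu(Q_z)\le p_m(x)$. Hence
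$$\int_{A\cap Q_z}\frac{d\mu(x)}{p_m(x)}\le1,\qquad\text{that is,}\qquad\int_{A\cap Q_z}R_m\,d\mu\le\frac1m .$$
For the same $x$ we have $B(x,h_m(x))\subset S_z$, so (2) gives, for any $c$,
$$R_m(x)\le2(f(x)-c)^2+\frac2{p_m(x)}\int_{S_z}(f-c)^2d\mu .$$
The integral of the right side over $A\cap Q_z$ is at most $4\int_{S_z}(f-c)^2d\mu$. Together, the two bounds yield
$$\int_{A\cap Q_z}R_m\,d\mu\le4\,W(\{S_z\}).$$

Each ball of radius $12h/\eta$ contains at most $(192/\eta)^d$ points of $\mathcal Z$. We can therefore color $\mathcal Z$ greedily with at most that many colors, so that points of one color are more than $12h/\eta$ apart. Their sets $S_z$ are at least $8h/\eta$ apart. Apply Lemma 3 to each color, with one piece per group, $H=2h$ and $\delta=8h/\eta$. This gives $\int_AR_m\,d\mu\le8000\,(192/\eta)^dM_m(f)$. $\square$

### 5.3 High dimension

*Proof of Theorem 3(a).* Throughout, $W$ is defined with $m=n$.

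*The cells.* Cells of level $j$ have diameter at most $2^{-j}$. Every point within $\delta_j$ of a safe point shares its $j$-th center. So distinct cells of level $j$ from one round are at distance at least $\delta_j$.

Fix $x$, and call $z_i$ a *record* if it is strictly closer to $x$ than all earlier points of the cover. The expected number of records is at most $1+\ln N$. If $x$ is unsafe, some record is at a distance $r$ with $|2^jr-\beta|\le1/L$ for some $j$. For a given $r$, at most two values of $j$ are possible, and each occurs with probability at most $8/L$ over $\beta$. Hence $x$ is unsafe with probability at most $16(1+\ln N)/L=1/2$. The uncovered set $V_0=\mathcal X\setminus\bigcup_{t\ge1}V_t$ therefore has $\mathbb E\mu(V_0)\le1/n$. We now condition on the cells.

*Estimation.* We use the argument of minimum complexity estimation [21]. Let
$$\Lambda(g)=\tfrac14\sum_i\big[(Y_i-f(X_i))^2-(Y_i-g(X_i))^2\big].$$
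Then $\mathbb Ee^{\Lambda(g)}=\big(\int e^{-(g-f)^2/8}d\mu\big)^n\le e^{-n\|g-f\|_\mu^2/9}$. Since $\sum_ge^{-\mathrm{pen}(g)}\le1$,
$$\mathbb E\exp\big(\Lambda(\tilde f)+n\|\tilde f-f\|_\mu^2/9-\mathrm{pen}(\tilde f)\big)\le1 .$$
The list $\tilde f$ minimizes $\mathrm{pen}-\Lambda$, so Jensen's inequality gives
$$\mathbb E\|\tilde f-f\|_\mu^2\le9\min_g\big\{\|g-f\|_\mu^2+\mathrm{pen}(g)/n\big\}. \tag{7}$$

*Approximation.* For a cell $Q$ of level less than $J$, let $W(Q)$ be the value of $W$ on the group of its children, attained at the constant $c_Q$. Call $Q$ *active* if $W(Q)\ge1/n$. Cells of level $J$ are inactive, and for these $c_Q$ is any value of $f$ on $Q$. Every inactive cell satisfies $\int_Q(f-c_Q)^2d\mu<1/n$. At level $J$ this is (1), and at other levels it holds because no term of $W(Q)$ reaches $1/n$.

Let $\Sigma$ be the sum of $W(Q)$ over all active cells. Mark the cells of level $0$. Whenever an active cell $Q$ is marked, mark each child $Q'$ with $\int_{Q'}(f-c_Q)^2d\mu>1/n$. The number of marked cells is $k\le T+n\Sigma$.

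List the marked cells, deepest first, with values $c_Q$. The points that take their value from an inactive cell contribute at most $1/n$ to the squared error. Those that take it from an active cell $Q$ lie in its unmarked children, and contribute at most $W(Q)$. The squared error is thus at most $k/n+\Sigma+\mu(V_0)$. After rounding the values, (7) gives
$$\mathbb E\|\tilde f-f\|_\mu^2\le C\,(\Sigma+T/n)\ln\Gamma+C\mu(V_0). \tag{8}$$

*Comparison with the oracle.* Consider the active cells of one round and one level $j$, and put $h=2^{-j}$. Their weights $W(Q)$ are at least $1/n$, and sum to at most $1$ because $W(Q)\le\mu(Q)$. We use ball growing to find a scale at which many of them can be moved at once.

Pick $x_Q\in Q$, and let $b=12/\eta$ and $K=\lceil\sqrt{\ln n}\rceil$. Let $w_i(Q)$ be the total weight of those cells $Q'$ with $\rho(x_Q,x_{Q'})\le b^ih$. As $1/n\le w_0(Q)\le w_K(Q)\le1$, there is an index $i=i(Q)<K$ with $w_{i+1}(Q)\le n^{1/K}w_i(Q)$.

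Fix $i$. Among the cells with $i(Q)=i$, choose a maximal family $\mathcal M$ whose points $x_Q$ are more than $b^{i+1}h$ apart. By maximality,
$$\sum_{Q:\,i(Q)=i}W(Q)\le\sum_{Q\in\mathcal M}w_{i+1}(Q)\le n^{1/K}\sum_{Q\in\mathcal M}w_i(Q).$$
For $Q\in\mathcal M$, let $G_Q$ be the group of all children of the cells counted in $w_i(Q)$. One common constant fits no better than separate constants, so $W(G_Q)\ge w_i(Q)$.

The group $G_Q$ lies in $B(x_Q,H)$ with $H=2b^ih$. Different groups are at distance at least $(b/2-2)H\ge4H/\eta$. All pieces are at distance at least $\delta=h/(2L)$, and $\lceil4H/(\eta\delta)\rceil\le2Lb^K$. Lemma 3 now gives $\sum_{Q\in\mathcal M}w_i(Q)\le CL^2b^{2K}M_n(f)$.

Sum over $i$, levels and rounds, and use $n^{1/K}\le e^K$. We obtain
$$\Sigma\le C\,TJKL^2\,(20/\eta)^{2K}M_n(f).$$
Insert this in (8) and average over the cells. Since $L\le CdJ$ and $\ln\Gamma\le C(dJ^2+\ln n)$, the claim follows. $\square$

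### 5.4 A limit for all procedures

*Proof of Theorem 3(b).* We construct functions that take arbitrary values on at least $2n$ points, yet are easy to learn once they are known up to a warp.

*The space.* Take the complete $2^k$-ary tree of height $\ell=\lceil\log_2(2n)/k\rceil\ge k$. Let $E$ be the $\ell_1$ space with one coordinate for each non-root node. Identify a leaf $x$, whose path from the root is $x_1,\dots,x_\ell$, with the vector $\sum_j2^{-j-1}e_{x_j}$. Let $\mu$ be uniform on the set $\mathcal X$ of leaves.

Two leaves whose last common ancestor is at level $j$ are at distance $2^{-j}-2^{-\ell}$. Balls are therefore subtrees, and the doubling dimension is at most $k$. Balls of radius $2^{-\ell-1}$ are single points, so every problem has depth at most $\ell+1\le\log_2n+3$.

For an internal node $a$ at level $j$, define the seminorm
$$|w|_a=2^{j+2}\sum_{b\text{ strictly below }a}|w_b| .$$
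Leaves $x,x'$ below $a$ satisfy $|x-x'|_a=2^{j+2}\|x-x'\|<4$. If they descend from different children of $a$, each of those two coordinates contributes exactly $1$ to this seminorm. Also $\sum_b|w|_b\le2|w|_a$, where the sum is over the internal children $b$ of $a$.

*The functions.* Let $\psi(t)=\min\{1,(2-4t)_+\}$, which is $1$ for $t\le1/4$ and $0$ for $t\ge1/2$. For $\tau\in\{0,1\}^{\mathcal X}$, set
$$f_\tau(w)=\sum_{y\in\mathcal X}\tau_y\,\psi\Big(\max_{a\text{ strictly above }y}|w-y|_a\Big).$$
Distinct leaves have $|y-y'|_a\ge2$ at their last common ancestor, so at most one term is nonzero. Thus $f_\tau$ is continuous, takes values in $[0,1]$, and equals $\tau_x$ at each leaf $x$.

At least half of the leaves are unsampled. Averaging over uniform $\tau$ shows that every procedure has risk at least $1/8$ at some $f_\tau$. As $1/n\le2^{-k}$, it remains to show that $M_n(f_\tau)\le C\ell\,2^{-k}$ for all $\tau$.

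*The effect of a warp.* Let $\varphi=\mathrm{id}+u$ be an $\eta$-warp. For leaves $x,x'$ below $a$,
$$|u(x)-u(x')|_a\le4\eta\le1/16. \tag{9}$$
We set aside two kinds of leaves below each internal node $a$.

A leaf $x$ is *confused at $a$* if $|x+u(x)-y|_a<1/2$ for some leaf $y$ whose last common ancestor with $x$ is $a$. In that case $|u(x)|_a<9/2$, and the coordinate of the child leading to $x$ contributes more than $1/2$ to $|u(x)|_a$. Fix one such $x$. By (9), every child leading to a leaf confused at $a$ contributes more than $7/16$ to $|u(x)|_a$. There are therefore at most $10$ such children.

A leaf $x$ is *unstable at $a$* if the child $b$ leading to it is internal, $|u(x)|_a<1/2$ and $|u(x)|_b>1/4$. Fix one such $x$. By (9), every child $b'$ leading to a leaf unstable at $a$ has $|u(x)|_{b'}>1/4-2/16=1/8$. These values sum to at most $2|u(x)|_a<1$, so there are at most $8$ such children.

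The leaves that are confused or unstable at some node thus have mass at most $18\ell\,2^{-k}$. Let $x$ be any other leaf. Since it is never confused, only the term $y=x$ can contribute to $f_\tau(\varphi(x))$. At the root, the seminorm of $u(x)$ is $4\|u(x)\|$. If this is at least $1/2$, the term vanishes. Otherwise, since $x$ is never unstable, induction along its path gives $|u(x)|_b\le1/4$ at all other internal ancestors $b$. In both cases
$$f_\tau(\varphi(x))=\tau_x\,\psi(4\|u(x)\|).$$

*The oracle's estimate.* The function $x\mapsto\psi(4\|u(x)\|)$ is $(1/4)$-Lipschitz, so it varies by at most $2^{-k}$ below each node of level $k-1$. The oracle knows $\tau$. It partitions the leaves according to $\tau_x$ and their ancestor at level $k-1$, which gives at most $2\cdot2^{k(k-1)}\le2n\,2^{-k}$ sets.

We have shown that every $f_\tau\circ\varphi$ is within squared distance $18\ell\,2^{-k}+4^{-k}$ of a function that is constant on these sets. Averaging the labels in each set, and predicting $0$ on sets with no observations, adds at most $C/n$ per set to this approximation error [22, Ch. 4]. Hence $M_n(f_\tau)\le C\ell\,2^{-k}$. $\square$
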